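# A Sharp Precision Threshold for Zeroth-Order Nonconvex–PL Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate function values must be for zeroth-order nonconvex Polyak–Łojasiewicz (PL) minimax optimization. Suppose that the cost is $L$-smooth, has condition number $\kappa$ and total dimension $d$, and that at least half of the variables are dual. We prove that the largest evaluation error under which $N$ queries can find an $\varepsilon$-game stationary point is
$$\Theta\Big(\frac{\varepsilon^2}{\kappa L}\sqrt{\frac{\log N}{d}}\Big).$$
This holds for all budgets from a fixed polynomial up to an exponential in the primal dimension, for centralized and decentralized algorithms alike. The factor $\kappa$ is a cost of search: with unlimited queries the threshold is $\Theta(\varepsilon^2/L)$. For stationarity of the value function, $\kappa$ becomes $\kappa^2$. The corresponding thresholds for biased gradients are $\Theta(\varepsilon/\sqrt\kappa)$ and $\Theta(\varepsilon/\kappa)$. The main lower bound shows that a small evaluation error can conceal the PL structure and leave the algorithm facing an exponentially hard nonconvex–nonconcave problem.

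## I. Introduction

Zeroth-order (ZO) methods replace gradients by differences of function values. Cai, Zhao, Armacki, Chen and Sayed [1] recently developed a family of such methods for a network of $K$ agents solving
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}J(x,y)=\frac1K\sum_{k=1}^K J_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k),\tag{1}$$
where $J$ is smooth and satisfies a PL condition in $y$. Their target is a game stationary point, at which both partial gradients are small.

Their bounds contain a ZO bias term. For coordinate-wise differences with radii $\delta_x,\delta_y$, it includes $d_1\delta_x^2+\kappa^2d_2\delta_y^2$, so the squared dual bias is multiplied by $\kappa^2$. The term is controlled by shrinking the radii, which presupposes exact function values. If values are accurate only to within $\tau$, a difference of radius $\delta$ carries an error of order $\tau/\delta$, and some bias is unavoidable.

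It is not clear that $\kappa$ should affect the resulting error floor at all. Game stationarity is a local property, and it can be checked at a given point with a precision that does not depend on $\kappa$.

### A. Related works

**Nonconvex–PL minimax methods.** Smoothed gradient descent ascent was introduced in [2] and analyzed under the PL condition in [3], where it needs $\mathcal O(\kappa\varepsilon^{-2})$ exact gradients. Reference [4] proves a matching lower bound for deterministic methods and value-function stationarity. ZO methods appear in [1], [5]. These works assume exact or unbiased oracles.

**Inexact oracles.** The tolerable evaluation error has been studied mostly for convex minimization [6]–[9]. Our use of a hidden random direction follows [6], [7]. Gradient estimators under bounded errors are compared in [10], and biased derivatives in nonconvex minimization are treated in [11]. We know of no earlier precision threshold for (1).

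**Hardness of min-max problems.** Exponential query bounds for fixed points originate in [12], with a Euclidean version in [13]. Min-max hardness was shown under joint constraints in [14] and under product constraints in [15], [16]. The closest result [16] gives a $2^{d^{\Omega(1)}}$ query bound for nonconvex–nonconcave problems on a cube, at accuracy $1/\mathrm{poly}(d)$. It does not apply to PL problems, which are tractable with exact values.

These results leave three questions.

**Q1:** *How large an evaluation error can an efficient method for (1) tolerate?*

**Q2:** *Is the amplification of the squared bias by $\kappa^2$ necessary?*

**Q3:** *How far can additional queries or agents make up for low precision?*

**Table I.** Thresholds proved in this paper, for $d_1\le d_2$. The polynomial $N_0$ is given in Corollary 1.

| Dual geometry | Target | Queries | Admissible value error | Admissible gradient bias |
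|---|---|---|---|---|
| PL | game | $N_0\le N\le e^{cd_1}$ | $\Theta\big(\frac{\varepsilon^2}{\kappa L}\sqrt{\log N/d}\big)$ | $\Theta(\varepsilon/\sqrt\kappa)$ |
| PL | primal | $N_0\le N\le e^{cd_1}$ | $\Theta\big(\frac{\varepsilon^2}{\kappa^2L}\sqrt{\log N/d}\big)$ | $\Theta(\varepsilon/\kappa)$ |
| PL | game | unlimited | $\Theta(\varepsilon^2/L)$ | – |
| strongly concave | game | polynomial | $\Omega\big(\varepsilon^2/(L\sqrt{\kappa d})\big)$ | – |

### B. Novelty and challenges

- The usual way to bound the tolerable error is to build instances that look alike and have different solutions. This alone cannot produce the factor $\kappa$ for game stationarity, because at the critical error level the gradient can still be measured to accuracy $\mathcal O(\varepsilon/\sqrt\kappa)$. Solutions must therefore be easy to recognize and hard to find. We show that every bounded smooth perturbation of the standard saddle extends to a PL problem whose PL structure is hidden by the errors.

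- A sharp bound needs a hard saddle whose range, smoothness and accuracy do not depend on the dimension. The instance of [16] does not have this property, so we construct one in Lemma 5. It uses the idea of [15], [16] of replicating a fixed-point problem with a range of quadratic weights. The new step is to write a hard vector field as a combination of ten gradients, so that a constant number of copies suffices.

### C. Contributions

- We give matching bounds on the admissible evaluation error in $\varepsilon$, $L$, $\kappa$, $d$ and $N$. The lower bounds hold for all randomized algorithms.

- We show that the optimal coefficient of the squared bias is $\kappa$ for game stationarity and $\kappa^2$ for primal stationarity.

- We show that unlimited queries remove the factor $\kappa$, that strong concavity reduces it to at most $\sqrt\kappa$, and that distributing the queries over a network leaves it unchanged.

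**Paper organization.** Section II describes the model, Section III the algorithm, and Section IV the results. The proofs are in the appendices. The paper is theoretical and reports no simulations.

**Notation.** We write $z=(x,y)$ and $d=d_1+d_2$. Norms are Euclidean. The symbols $c$ and $C$ denote small and large positive absolute constants that may change between occurrences.

## II. Preliminaries

### A. Inexact Oracles

A *$\tau$-inexact value oracle* is a measurable function $\tilde J$ with $|\tilde J-J|\le\tau$ everywhere. A *$\beta$-biased gradient oracle* returns, at each $z$, a vector within distance $\beta$ of $\nabla J(z)$. Algorithms may be adaptive and randomized, and they know all problem parameters. We first give them an oracle for the global cost and return to networks in Corollary 2.

### B. Assumptions

**Assumption 1.** The gradient $\nabla J$ is $L$-Lipschitz.

**Assumption 2.** The maximum $P(x)=\max_yJ(x,y)$ is attained, and
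$$\|\nabla_yJ(x,y)\|^2\ge2\nu\,\big(P(x)-J(x,y)\big)\quad\text{for all }x,y.$$
The condition number is $\kappa=L/\nu\ge1$.

**Assumption 3.** With $P^\star=\inf P$, each of $P(0)-P^\star$, $P(0)-J(0,0)$ and $\|\nabla_xJ(0,0)\|^2/L$ is at most $\Delta$.

**Definition 1 (Stationarity).** A point $z$ is *$\varepsilon$-game stationary* if $\|\nabla J(z)\|\le\varepsilon$. A point $x$ is *$\varepsilon$-primal stationary* if $\|\nabla P(x)\|\le\varepsilon$. An algorithm *finds* such a point if it outputs one with probability at least $2/3$, for every $J$ satisfying Assumptions 1–3 and every oracle of the given accuracy.

**Definition 2 (Admissible error).** Let $\tau_{\rm G}(N)$ be the supremum of those $\tau$ for which some algorithm finds an $\varepsilon$-game stationary point with at most $N$ value queries. Define $\tau_{\rm P}(N)$ in the same way for primal stationarity. The case $N=\infty$ allows any finite number of queries.

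By Markov's inequality, the mean-square criterion of [1] implies ours with $\sqrt6\,\varepsilon$. Our lower bounds therefore cover that criterion too.

## III. Development of ZOFA

### A. Fitted ZO Gradient Estimator

Fix a horizon $T$ and an oversampling parameter $\ell\in[1,d]$. For a large absolute constant $C_1$, set
$$b=\lceil C_1e^{2\ell}(d+\log T)\rceil,\qquad\Lambda=\ell+\log(dT),\qquad\mu^2=\frac\tau L\sqrt{\frac d\Lambda}.\tag{2}$$
At a point $z$, draw independent uniform directions $u_1,\dots,u_b\in\mathbb S^{d-1}$ and compute
$$\hat D_j=\frac{\tilde J(z+\mu u_j)-\tilde J(z-\mu u_j)}{2\mu},\qquad g\in\arg\min_{v\in\mathbb R^d}\ \max_{j\le b}\big|\hat D_j-\langle v,u_j\rangle\big|.\tag{3}$$
The fit is a linear program. Unlike an average, it benefits from the few directions that are unusually well aligned with the estimation error. This is the source of the factor $\sqrt{\log N}$.

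### B. Description of ZOFA

The **ZO** **F**itted **A**nchored method combines (3) with a variant of smoothed gradient descent ascent [2], [3].

> **Algorithm 1: ZOFA**
>
> 1. Set $x_0=a_0=0$, $y_0=0$, $\eta_y=1/(64L)$ and $\eta_a=\eta_y/(128\kappa)$.
> 2. For $i=0,\dots,T-1$, compute $g_i=(g_i^x,g_i^y)$ at $z_i=(x_i,y_i)$ by (3), and update
> $$x_{i+1}=a_i-\frac{g_i^x}{2L},\qquad y_{i+1}=y_i+\eta_yg_i^y,\qquad a_{i+1}=a_i-\eta_ag_i^x.$$
> 3. Return the iterate $z_{\rm out}=z_i$, $i<T$, with the smallest value of $\|g_i^x\|^2+\kappa\|g_i^y\|^2$.

## IV. Main Results

### A. Case: Inexact Function Values

**Theorem 1.** *Under Assumptions 1–3, ZOFA makes $2bT$ queries to a $\tau$-inexact oracle, and with probability at least $5/6$,*
$$\|\nabla J(z_{\rm out})\|^2+\frac1\kappa\|\nabla P(x_{\rm out})\|^2\le C\Big(\underbrace{\frac{\kappa L\Delta}{T}}_{\text{initial gap}}+\underbrace{\kappa L\tau\,\frac{\sqrt{d\Lambda}}{\ell}}_{\text{evaluation error}}\Big).$$

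**Theorem 2.** *Let $\kappa\ge C$, $\varepsilon^2\le cL\Delta$ and $2\le N\le e^{c\min\{d_1,d_2\}}$. Then*
$$\tau_{\rm G}(N)\le C\frac{\varepsilon^2}{\kappa L}\sqrt{\frac{\log N}{d_2}},\qquad\tau_{\rm P}(N)\le C\frac{\varepsilon^2}{\kappa^2L}\sqrt{\frac{\log N}{d_2}}.$$
*The first bound holds even if $P$ is known to be a strongly convex quadratic minimized at the origin.*

**Corollary 1 (Sharp threshold).** *Let $d_1\le d_2$, $\kappa\ge C$, $\varepsilon^2\le cL\Delta$ and $N_0=(Cd\kappa^2L\Delta/\varepsilon^2)^3$. For $N_0\le N\le e^{cd_1}$,*
$$\tau_{\rm G}(N)=\Theta\Big(\frac{\varepsilon^2}{\kappa L}\sqrt{\frac{\log N}{d}}\Big),\qquad\tau_{\rm P}(N)=\Theta\Big(\frac{\varepsilon^2}{\kappa^2L}\sqrt{\frac{\log N}{d}}\Big).$$

**Corollary 2 (Stochastic networks).** *Consider (1) on a connected network with a shared random seed. Suppose that each $Q_k$ is continuously differentiable, with an unbiased gradient of variance at most $\sigma^2$. Each agent draws independent samples and can evaluate one sample at two points, with error at most $\tau$ per evaluation. If $N$ counts all evaluations in the network, Corollary 1 holds with $N_0$ replaced by a polynomial in $K$, $d$, $\kappa$, $L\Delta/\varepsilon^2$ and $\sigma/\varepsilon$.*

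The next result identifies the two ingredients behind the factor $\kappa$.

**Theorem 3.** *Let $\kappa\ge2$ and $\varepsilon^2\le cL\Delta$.*

*(a) With unlimited queries, $\tau_{\rm G}(\infty)=\Theta(\varepsilon^2/L)$.*

*(b) If $J$ is also $\nu$-strongly concave in $y$ and $\tau\le c\varepsilon^2/(L\sqrt{\kappa d})$, then $\mathrm{poly}(d,\kappa,L\Delta/\varepsilon^2)$ queries find an $\varepsilon$-game stationary point.*

### B. Case: Biased Gradients

**Theorem 4.** *Let $\kappa\ge C$ and $\varepsilon^2\le cL\Delta$, and consider a $\beta$-biased gradient oracle.*

*(a) If $\beta\le c\varepsilon/\sqrt\kappa$, then $\mathcal O(\kappa L\Delta/\varepsilon^2)$ queries find an $\varepsilon$-game stationary point. If $\beta\le c\varepsilon/\kappa$, then $\mathcal O(\kappa^2L\Delta/\varepsilon^2)$ queries find an $\varepsilon$-primal stationary point.*

*(b) Let $\min\{d_1,d_2\}\ge C$. If $\beta\ge C\varepsilon/\sqrt\kappa$ in the game case, or $\beta\ge C\varepsilon/\kappa$ in the primal case, then every algorithm needs at least $e^{c\min\{d_1,d_2\}}$ queries. This holds even if $\nabla_xJ$ is returned exactly.*

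### C. Discussion and Technical Insights

**The factor $\kappa^2$ belongs to the value function.** The proofs in [1] control $\|\nabla P\|^2$ and the dual gap, and deduce game stationarity from them. By Theorem 4, the coefficient $\kappa^2$ is optimal for $\|\nabla P\|^2$ when only the size of the bias is known. For game stationarity itself, the coefficient can be lowered to $\kappa$ and no further.

**Finding a solution needs $\kappa$ times more precision than checking it.** By Lemma 2, one gradient can be measured to accuracy $\varepsilon/4$ at an error level $\tau$ that does not involve $\kappa$. In the instance of Theorem 2 even the optimal $x$ is known, and finding a stationary pair is still exponentially hard.

**Queries are a poor substitute for precision.** With $\ell=1$ and $T=\Theta(\kappa L\Delta/\varepsilon^2)$, ZOFA uses $\mathcal O((d+\log T)T)$ queries and tolerates errors of order $\varepsilon^2/(\kappa L\sqrt{d\log(dT)})$. No polynomial budget improves this by more than a logarithmic factor, however the queries are divided among agents.

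**The PL condition is less robust than strong concavity.** Theorems 2 and 3(b) separate the two classes by a factor of order $\sqrt{\kappa/\log N}$ when $d_1\le d_2$. The proof of Theorem 3(b) uses the fact that smoothing preserves strong concavity.

## V. Conclusion

We determined the admissible evaluation error for nonconvex–PL minimax optimization up to absolute constants when $d_1\le d_2$. Two cases remain open. When $d_1\gg d_2$, our bounds differ by a factor of order $\sqrt{d_1/d_2}$. Under strong concavity, we do not know whether the remaining factor $\sqrt\kappa$ is necessary.

## References

[1] H. Cai, Y. Zhao, A. Armacki, J. Chen, and A. H. Sayed, "A unified zeroth-order approach for decentralized minimax optimization," arXiv:2606.12124, 2026.

[2] J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo, "A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems," *NeurIPS*, 2020.

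[3] J. Yang, A. Orvieto, A. Lucchi, and N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," *AISTATS*, 2022.

[4] S. Pan and J. Li, "Lower bounds for nonconvex-PŁ minimax optimization," arXiv:2608.26799, 2026.

[5] Z. Xu, Z.-Q. Wang, J.-L. Wang, and Y.-H. Dai, "Zeroth-order alternating gradient descent ascent algorithms for a class of nonconvex-nonconcave minimax problems," *J. Mach. Learn. Res.*, 2023.

[6] Y. Singer and J. Vondrák, "Information-theoretic lower bounds for convex optimization with erroneous oracles," *NeurIPS*, 2015.

[7] A. Risteski and Y. Li, "Algorithms and matching lower bounds for approximately-convex optimization," *NeurIPS*, 2016.

[8] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov, "Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization," arXiv:2306.16371.

[9] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517, 2026.

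[10] A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, "A theoretical and empirical comparison of gradient approximations in derivative-free optimization," *Found. Comput. Math.*, 2022.

[11] A. Shyam and B. Bullins, "On the limits of biased derivative information for nonconvex stochastic optimization," arXiv:2606.19553, 2026.

[12] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, 1989.

[13] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," *FOCS*, 2016.

[14] C. Daskalakis, S. Skoulakis, and M. Zampetakis, "The complexity of constrained min-max optimization," *STOC*, 2021.

[15] M. Bernasconi and M. Castiglioni, "The complexity of min-max optimization with product constraints," preprint, 2026.

[16] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

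[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

[19] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn, "Solving a class of non-convex min-max games using iterative first order methods," *NeurIPS*, 2019.

[20] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

[21] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[22] A. Giannopoulos and M. Hartzoulaki, "Random spaces generated by vertices of the cube," *Discrete Comput. Geom.*, 2002.

## Appendix A. Notation and Basic Lemmas

Fix a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\phi_{a,a'}(t)=\phi\big(\frac{t-a}{a'-a}\big)$ and $\bar\phi_{a,a'}=1-\phi_{a,a'}$.

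A map is *tame* if its norm, the operator norm of its derivative, and the Lipschitz constant of its derivative are bounded by absolute constants. A *local query* returns the germ of a map at a point, and hence its value and derivatives there.

**Lemma 1 (Known facts).**

1. [17] If $f$ is 1-Lipschitz with mean zero on $\mathbb S^{m-1}$ and $u$ is uniform, then $\mathbb P(|f(u)|\ge t)\le2e^{-cmt^2}$.
2. [18] For any distribution on $\mathbb R^d$, a sample of size at least $\frac Cp(d\log\frac2p+\log\frac2\delta)$ meets every halfspace of measure at least $p$, with probability at least $1-\delta$.
3. [19], [20] Under Assumptions 1–2, $P$ is differentiable and $\nabla P(x)=\nabla_xJ(x,y^o)$ for every maximizer $y^o$. Some maximizer lies within $\|\nabla_yJ(x,y)\|/\nu$ of $y$. Hence $\|\nabla P(x)\|\le\|\nabla_xJ(x,y)\|+\kappa\|\nabla_yJ(x,y)\|$.
4. [21] If $J^\mu(z)$ is the average of $J$ over the ball of radius $\mu$ about $z$, then $\nabla J^\mu(z)=\frac d\mu\mathbb E[J(z+\mu u)u]$ for uniform $u\in\mathbb S^{d-1}$.

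## Appendix B. Proof of the Guarantees

### A. Key Lemmas

Let $D(u)=\frac{J(z+\mu u)-J(z-\mu u)}{2\mu}$ denote the exact central difference.

**Lemma 2 (Estimation error).** *With the parameters (2), the following holds with probability at least $1-\frac1{6T}$ over the directions. Whenever $|\hat D_j-D(u_j)|\le2\tau/\mu$ for all $j$, the fit (3) satisfies*
$$\|g-\nabla J(z)\|^2\le CL\tau\sqrt{d\Lambda}/\ell.$$

*Proof.* The remainder $R(u)=D(u)-\langle\nabla J(z),u\rangle$ is odd. Its gradient is $\frac12\nabla J(z+\mu u)+\frac12\nabla J(z-\mu u)-\nabla J(z)$, which has norm at most $L\mu$ on the unit ball. Since $\log(bT)\le C\Lambda$, Lemma 1(1) gives
$$\max_j|R(u_j)|\le CL\mu\sqrt{\Lambda/d}$$
except with probability $1/(12T)$. The objective in (3) is no larger at $g$ than at $\nabla J(z)$, so
$$\max_j|\langle g-\nabla J(z),u_j\rangle|\le\frac{4\tau}\mu+CL\mu\sqrt{\frac\Lambda d}\le\frac{C\tau}\mu.\tag{4}$$

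We next bound the inradius of the hull of the directions, a classical type of estimate [22]. Write $u=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. The events $\zeta_1\ge\sqrt\ell$ and $\sum_{i\ge2}\zeta_i^2\le2d$ are independent, with probabilities at least $ce^{-\ell}$ and $1/2$. Together they imply $\zeta_1/\|\zeta\|\ge\sqrt{\ell/(3d)}$.

Thus, for each unit vector $v$, the halfspace $\{\langle v,u\rangle\ge\sqrt{\ell/(3d)}\}$ has measure at least $ce^{-\ell}$. By Lemma 1(2), the directions meet all these halfspaces except with probability $1/(12T)$. In that case (4) yields
$$\|g-\nabla J(z)\|^2\le\frac{Cd\tau^2}{\ell\mu^2}=\frac{CL\tau\sqrt{d\Lambda}}{\ell}.\qquad\blacksquare$$

**Lemma 3 (Descent relation).** *Suppose Algorithm 1 is run with any vectors $g_i$ satisfying $\|g_i-\nabla J(z_i)\|\le\beta$. Then*
$$\|\nabla J(z_{\rm out})\|^2+\frac1\kappa\|\nabla P(x_{\rm out})\|^2\le C\kappa\Big(\frac{L\Delta}T+\beta^2\Big).$$

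*Proof.* Dividing $J$ by $L$, we may assume $L=1$. Following the potential of [2], [3], define
$$\Psi(y,a)=\min_x\{J(x,y)+\|x-a\|^2\},\qquad\Phi(a)=\min_x\{P(x)+\|x-a\|^2\},\qquad V=2\Phi-\Psi.$$
Both minimized functions are 1-strongly convex in $x$. Denote their minimizers by $\hat x(y,a)$ and $x^\star(a)$. Since $\Psi\le\Phi$, we have $V\ge\Phi\ge P^\star$.

The map $x^\star$ is 2-Lipschitz by strong convexity. The optimality condition $\hat x=a-\frac12\nabla_xJ(\hat x,y)$ gives
$$\|\hat x(y,a)-\hat x(y',a')\|\le\|y-y'\|+2\|a-a'\|.\tag{5}$$
Put $\bar g=\nabla J(\hat x,y)$. By Danskin's theorem, $\nabla_y\Psi=\bar g^y$, $\nabla_a\Psi=2(a-\hat x)=\bar g^x$ and $\nabla\Phi=2(a-x^\star)$. Hence $\nabla V$ is Lipschitz with constant at most $12+\sqrt6<15$, and
$$\nabla_yV=-\bar g^y,\qquad\nabla_aV=\bar g^x+4(\hat x-x^\star).$$
The PL condition and strong convexity give
$$\kappa\|\bar g^y\|^2\ge2\big(P(\hat x)+\|\hat x-a\|^2-\Psi\big)\ge2(\Phi-\Psi)+\|\hat x-x^\star\|^2\ge\|\hat x-x^\star\|^2.\tag{6}$$

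Consider one iteration, and mark the updated quantities by $+$. Let $r=\|x-\hat x\|$ and $e=\|g-\bar g\|$, so that $e\le r+\beta$. By (6),
$$\|\nabla_aV-g^x\|^2\le\big(e+4\sqrt\kappa\,(\|g^y\|+e)\big)^2\le50\kappa e^2+32\kappa\|g^y\|^2.$$
We use the smoothness of $V$, the bounds $\eta_y,\eta_a\le1/30$, and the inequality $-\langle v,g\rangle\le-\frac12\|g\|^2+\frac12\|g-v\|^2$. They give
$$\begin{aligned}V^+&\le V-\frac{\eta_y}4\|g^y\|^2-\frac{\eta_a}4\|g^x\|^2+\frac{\eta_y}2e^2+\frac{\eta_a}2\|\nabla_aV-g^x\|^2\\&\le V-\frac{\eta_y}8\|g^y\|^2-\frac{\eta_a}4\|g^x\|^2+\eta_ye^2.\end{aligned}$$
Since $x^+-\hat x=-\frac12(g^x-\bar g^x)$, relation (5) gives
$$(r^+)^2\le\big(\tfrac12e+\eta_y\|g^y\|+2\eta_a\|g^x\|\big)^2\le\tfrac12e^2+\frac{\eta_y}{16}\|g^y\|^2+\frac{\eta_a}8\|g^x\|^2.$$
Adding the two bounds and using $(\eta_y+\frac12)e^2\le\frac23(r+\beta)^2\le r^2+2\beta^2$, we obtain
$$V^++(r^+)^2\le V+r^2-\frac{\eta_a}8\big(\|g^x\|^2+\kappa\|g^y\|^2\big)+2\beta^2.$$

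At the start, $\Phi(0)\le P(0)$. Strong convexity also gives $\Psi(0,0)\ge J(0,0)-\Delta/2$ and $r_0^2\le\Delta$. Thus $V_0+r_0^2-P^\star\le4\Delta$, and telescoping yields
$$\min_{i<T}\big(\|g_i^x\|^2+\kappa\|g_i^y\|^2\big)\le C\kappa(\Delta/T+\beta^2).$$
The same bound, with a larger $C$, holds for $\|\nabla_xJ\|^2+\kappa\|\nabla_yJ\|^2$ at $z_{\rm out}$. Lemma 1(3) completes the proof. ∎

### B. Proof of Theorems 1 and 4(a)

Apply Lemma 2 at each iteration, conditionally on the past, and take a union bound. Lemma 3 with $\beta^2=CL\tau\sqrt{d\Lambda}/\ell$ then gives Theorem 1. Theorem 4(a) follows directly from Lemma 3. ∎

## Appendix C. Proof of the Lower Bounds

We first build a map whose approximate fixed points are hard to find. We turn it into a saddle function whose stationary points are hard to find, and then embed that function in a PL problem.

### A. Key Lemmas

The first lemma is a smooth form of the path construction of [12], [13], with an additional decomposition into ten gradients. Set $\rho=0.03$.

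**Lemma 4 (Hidden path).** *Let $2\le M\le e^{cm}$. There are random tame functions $\alpha_r:\mathbb R^m\to[0,1]$ and $f_r:\mathbb R^m\to\mathbb R$, $r=0,\dots,9$, with the following properties.*

1. *The map $G=\sum_r\alpha_r\nabla f_r$ is tame.*
2. *For any algorithm making $M$ local queries to these functions, with probability at least $0.9$ every queried point satisfies $\|u-G(u)\|\ge\rho$.*

*Proof.* **The path.** Let $M'=5M+4$. Draw independent uniform unit vectors $p_0,\dots,p_{M'+1}$, and put $q_j=p_j+p_{j+1}$ for $0\le j\le M'$. Let $B_j(t)$ be the closed ball of radius $t$ about $q_j$.

By Lemma 1(1), except with probability $CM^2e^{-cm}$,
$$|\langle p_i,p_j\rangle|\le0.01\quad\text{for all }i\ne j.\tag{7}$$
Assume (7) until the last step of the proof. Then $\|q_j-q_{j+1}\|^2\le2.02$, and $\|q_i-q_j\|^2\ge3.88$ for $|i-j|\ge2$. We record three consequences.

- The polygonal path $\Gamma$ through $q_0,\dots,q_{M'}$ lies in $\bigcup_jB_j(0.72)$.
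- The balls $B_i(0.95)$ and $B_j(0.95)$ are disjoint for $|i-j|\ge2$.
- If $u\in B_j(t)$, then $\langle u,p_{j+1}\rangle\ge0.99-t$.

**The map.** Put $\chi_j^t(u)=\bar\phi_{t,t+0.05}(\|u-q_j\|)$, and $\chi_I^t=1-\prod_{j\in I}(1-\chi_j^t)$ for an index set $I$. With $I=\{0,\dots,M'\}$, let $\chi_{\rm in}=\chi_I^{0.75}$ and $\chi_{\rm out}=\chi_I^{0.8}$. On $\bigcup_jB_j(0.9)$ define
$$S(u)=\frac{\sum_jj\,\chi_j^{0.9}(u)}{\sum_j\chi_j^{0.9}(u)}-3+6\chi_{\rm in}(u).$$
On $B_j(0.9)$ the denominator is at least $1$, and the fraction is within $1/2$ of $j$.

The functions $\pi_i=\phi_{i-1,i}-\phi_{i,i+1}$, $i\in\mathbb Z$, form a partition of unity, and $\pi_i(s)\neq0$ requires $|s-i|<1$. Extend the sequence by $q_i=q_0$ for $i<0$ and $q_i=q_{M'}$ for $i>M'$. Set
$$\lambda_i=\chi_{\rm out}\,\pi_i(S),\qquad G_0=q_0+\sum_i\lambda_i\,(q_i-q_0),$$
where $\lambda_i=0$ outside the domain of $S$. Near any point, only two consecutive balls and boundedly many $\lambda_i$ are involved. Hence $G_0$ is tame.

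**No approximate fixed point before the end.** Suppose $u\notin B_j(0.95)$ for all $j>5M$. We show that $\|u-G_0(u)\|\ge\rho$.

If $\chi_{\rm in}(u)=1$, then $u\in B_j(0.8)$ for some $j\le5M$. Thus $\chi_{\rm out}(u)=1$ and $S(u)\in[j+2.5,j+3.5]$, so $G_0(u)\in\mathrm{conv}\{q_{j+2},q_{j+3},q_{j+4}\}$. It follows that $\langle u-G_0(u),p_{j+1}\rangle\ge0.19-0.02>\rho$.

If $\chi_{\rm in}(u)<1$, then $u$ lies outside every $B_j(0.75)$, and so at distance at least $\rho$ from $\Gamma$. This settles the cases $\chi_{\rm out}(u)\in\{0,1\}$, in which $G_0(u)\in\Gamma$.

In the remaining case, $\chi_{\rm in}(u)=0$ and $u\in B_j(0.85)$ for some $j$, so $S(u)\le j-2.5$. For $j\le2$ this gives $G_0(u)=q_0\in\Gamma$. For $j>2$ it gives $G_0(u)\in\mathrm{conv}\{q_0,\dots,q_{j-2}\}$, and then $\langle u-G_0(u),p_{j+1}\rangle\ge0.14-0.02>\rho$.

**Ten gradients.** Let $I_i=\{j\in I:|j-i|\le4\}$. If $\lambda_i(u)\ne0$, then $u\in B_j(0.85)$ for some $j\in I_i$, so $\chi_{I_i}^{0.9}=1$ near $u$. For distinct $i,i'$ that are congruent modulo $10$, the functions $\chi_{I_i}^{0.9}$ and $\chi_{I_{i'}}^{0.9}$ have disjoint supports. Therefore the tame functions
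$$\alpha_r=\sum_{i\equiv r\ (10)}\lambda_i,\qquad f_r(u)=\sum_{i\equiv r\ (10)}\chi_{I_i}^{0.9}(u)\,\langle q_i-q_0,u\rangle$$
satisfy $G_0=q_0+\sum_r\alpha_r\nabla f_r$. Replacing the argument $u$ by $u+q_0$ gives the functions of the lemma, with $G(u)=G_0(u+q_0)-q_0$. If (7) fails, we let all functions be zero.

**The end stays hidden.** We reveal $q_0$ to the algorithm and work in the untranslated coordinates. Consider a simulated run in which the $s$-th query $u_s$ is answered from the formulas above, with all cutoffs $\chi_j^t$ for $j>5s$ replaced by zero. This answer depends only on $p_0,\dots,p_{5s+5}$.

Hence $u_s$ is independent of $p_{j+1}$ for $j>5s$. Under (7), the inclusion $u_s\in B_j(0.95)$ forces $\|u_s\|\le3$ and $\langle u_s,p_{j+1}\rangle\ge0.04$. By Lemma 1(1), these two inequalities hold together with probability at most $2e^{-cm}$.

Except with total probability $CM^2e^{-cm}$, therefore, (7) holds and $u_s\notin B_j(0.95)$ whenever $j>5s$. This probability is at most $0.1$ if the constant in the hypothesis is small enough. On the good event the simulated answers are the true answers, the two runs coincide, and every query has residual at least $\rho$. ∎

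**Lemma 5 (Hard saddle).** *There are absolute constants $c_0>0$ and $n\in\mathbb N$ with the following property. Let $2\le N\le e^{cm}$. There is a random tame function $h\le0$ on $\mathbb R^{(20n+11)m}\times\mathbb R^{(20n+10)m}$ such that, for*
$$W(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+h(x,y)$$
*and any algorithm making $N+1$ local queries to $W$, with probability at least $0.9$ all queried points satisfy $\|\nabla W\|\ge c_0$.*

*Proof.* Take the functions of Lemma 4. Let $A\ge1$ be an absolute bound on $|f_r|$, $\|\nabla f_r\|$, $\|\nabla\alpha_r\|$ and $\|G\|$, and put $\epsilon_0=\rho/(20A)$. In this proof $C$ does not depend on $n$.

The variables are $u\in\mathbb R^m$ and $u_{r,i},v_{r,i}\in\mathbb R^m$, for $0\le r\le9$ and $-n\le i\le n$. Write $U_r=(u_{r,i})_i$ and $V_r=(v_{r,i})_i$. Define
$$\omega_r=\phi_{\rho/2,\rho}(\|V_r\|),\qquad s_r=\phi_{0,\epsilon_0}\big(\alpha_r(u)-\omega_r\big),\qquad H_r=\bar\phi_{1,2}(\|V_r\|)\sum_i\langle G(u_{r,i}),v_{r,i}\rangle.$$
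By Cauchy–Schwarz, $|H_r|\le2A\sqrt{2n+1}$. Set
$$W_0=n^{3/4}\Big(\frac12\|u\|^2-\sum_r\omega_rf_r(u)\Big)+\sum_{r,i}\Big(\langle u_{r,i},v_{r,i}\rangle+\frac i2\|v_{r,i}\|^2\Big)-\sum_rs_rH_r.$$
The role of block $r$ is to force $\omega_r$ to copy $\alpha_r(u)$.

Consider a point at which $u$ and all $u_{r,i}$ have fixed-point residual at least $\rho$. We claim that $\|\nabla W_0\|\ge\rho/2$ there, provided $n$ is a large enough absolute constant. Suppose not, and fix $r$.

*If $\alpha_r(u)<\omega_r$,* then $s_r=0$ and $\nabla_{U_r}W_0=V_r$. So $\|V_r\|<\rho/2$ and $\omega_r=0$. This contradicts $\alpha_r\ge0$.

*If $\alpha_r(u)>\omega_r+\epsilon_0$,* then $s_r=1$ near the point. Moreover $\omega_r<1$, so $\|V_r\|<\rho$. For every $i$,
$$\nabla_{v_{r,i}}W_0=u_{r,i}-G(u_{r,i})+(i-t)\,v_{r,i},\qquad t=n^{3/4}f_r(u)\,\frac{\phi'_{\rho/2,\rho}(\|V_r\|)}{\|V_r\|},$$
with $t=0$ if $V_r=0$. The number $t$ does not depend on $i$, and $|t|\le Cn^{3/4}\le n$ for large $n$. For the integer $i$ nearest to $t$, this gradient has norm at least $\rho-\rho/2$. This is again a contradiction.

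Hence $|\alpha_r(u)-\omega_r|\le\epsilon_0$ for all $r$, and so $\|G(u)-\sum_r\omega_r\nabla f_r(u)\|\le10A\epsilon_0=\rho/2$. But then
$$\|\nabla_uW_0\|=\Big\|n^{3/4}\Big(u-\sum_r\omega_r\nabla f_r(u)\Big)-\sum_rH_r\nabla_us_r\Big\|\ge\frac\rho2n^{3/4}-C\sqrt n\ge\frac\rho2$$
for large $n$. This proves the claim, and we fix such an $n$.

Let $u'_{r,i}=u_{r,i}+\frac i2v_{r,i}$, and change variables to
$$x=\Big(n^{3/8}u,\ \Big(\frac{u'_{r,i}+v_{r,i}}{\sqrt2}\Big)_{r,i}\Big),\qquad y=\Big(\frac{u'_{r,i}-v_{r,i}}{\sqrt2}\Big)_{r,i}.$$
This linear map and its inverse have norms bounded by absolute constants. It turns the quadratic part of $W_0$ into $\frac12\|x\|^2-\frac12\|y\|^2$. The remaining part is tame, and subtracting a constant makes it nonpositive. This defines $h$.

One local query to $W$ is answered by $20n+11$ local queries of Lemma 4. Taking $M=(20n+11)(N+1)$ there finishes the proof. ∎

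The last ingredient is a PL function that appears to have its minimum at the origin. Let $\psi(0)=0$ and $\psi'(s)=\min\{2s_+,2\}$. For $0<\gamma\le1/4$ and a unit vector $e$, define
$$R=\sqrt{\|w\|^2+\gamma^2},\qquad s=2\langle e,w\rangle-R+2\gamma,\qquad E_e(w)=\tfrac12\|w\|^2-\psi(s).$$
Let $E_0$ be given by the same formula with $e=0$. Put $E^\star=\min E_e$ and $\chi_e=\phi_{-1/2,-1/4}(E_e)$.

**Lemma 6 (Hidden well).**

1. *The gradient $\nabla E_e$ is 25-Lipschitz, $-C\le E^\star\le-1$, and $E_e-E^\star\le C\gamma^{-2}\|\nabla E_e\|^2$.*
2. *The function $\chi_e$ is tame, and $\chi_e\le2(E_e-E^\star)$.*
3. *If $|\langle e,w\rangle|\le\theta\|w\|$ with $\theta\le1/4$, then at $w$,*
$$\chi_e=1,\qquad\nabla\chi_e=0,\qquad|E_e-E_0|\le32\theta\gamma^2,\qquad\|\nabla E_e-\nabla E_0\|\le16\gamma.$$

*Proof.* (1) We have $\nabla E_e=w-\psi'(s)(2e-w/R)$. Since $s\le3R$, we get $\psi'(s)\le6R$. Also $\|\nabla^2R\|\le1/R$, $\|\nabla s\|\le3$, and $\psi'$ is 2-Lipschitz. So the Lipschitz constant is at most $1+18+6=25$.

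From $s\le\|w\|+2\gamma$ we obtain
$$E_e(w)\ge\tfrac12\|w\|^2-2\|w\|-1.\tag{8}$$
Thus the minimum exists and is at least $-3$. At $w=2e$ we have $s\ge2$, so $E^\star\le2-\psi(2)=-1$.

Write $w=te+w_\perp$ and $\varphi(t)=E_e(te)$. The component of $\nabla E_e(w)$ orthogonal to $e$ is $(1+\psi'(s)/R)\,w_\perp$. Together with smoothness, this gives
$$\|w_\perp\|\le\|\nabla E_e(w)\|,\qquad|\varphi'(t)|\le26\|\nabla E_e(w)\|.\tag{9}$$
On the axis, $\varphi'(t)=t-\psi'(s)(2-t/R)$. There are three ranges.

- For $t\le0$ we have $s\ge\gamma-3|t|$, so $-\varphi'(t)\ge|t|+4(\gamma-3|t|)_+\ge\max\{|t|,\gamma/3\}$.
- For $0\le t\le1$ we have $s\ge t+\gamma$, so $-\varphi'(t)\ge\min\{2t+2\gamma,2\}-t\ge\gamma$.
- For $t\ge1$ we have $\varphi'(t)=t-4+2t/R$. This has slope at least $1$ and a zero $t^\star\in[2,4]$.

In every range $|t-t^\star|\le13|\varphi'(t)|/\gamma$. By (9), $\|w-t^\star e\|\le C\|\nabla E_e(w)\|/\gamma$. So $t^\star e$ is the minimizer, and smoothness gives the stated inequality.

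(2) By (8), $\chi_e=1$ outside the ball of radius $5$. Inside that ball $\|\nabla E_e\|\le11$, so $\chi_e$ is tame. If $\chi_e>0$, then $E_e>-1/2$, and hence $E_e-E^\star\ge1/2$.

(3) The arguments of $\psi$ in $E_e$ and $E_0$ are both at most $2\gamma-\|w\|/2$. Thus $E_e(w)\ge-4\gamma^2\ge-1/4$, which gives the claims on $\chi_e$. If $\|w\|\ge4\gamma$, then $\psi$ and $\psi'$ vanish at both arguments. Otherwise the arguments differ by at most $8\theta\gamma$, and $\psi'\le4\gamma$ on the interval between them. The last two bounds follow. ∎

### B. Proof of Theorems 2 and 4(b)

We construct normalized instances and rescale them at the end. In both instances the dual variable is a pair $(y,w)$, where $w$ has dimension at least $d_2/2$. The vector $e$ is uniform on the unit sphere and independent of everything else.

Put $\theta=C\sqrt{\log N/d_2}$. The bound on $N$ ensures $\theta\le1/4$. Call a point *typical* if $|\langle e,w\rangle|\le\theta\|w\|$. By Lemma 1(1), any $N+1$ points chosen independently of $e$ are all typical with probability at least $0.9$. We count the output of the algorithm as its $(N+1)$-th query.

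**Game stationarity.** Apply Lemma 5 with $m=\lfloor\min\{d_1,d_2\}/(40n+22)\rfloor$, and let $h$ ignore the surplus coordinates of $x\in\mathbb R^{d_1}$. Define
$$J(x,y,w)=\tfrac12\|x\|^2-\tfrac12\|y\|^2-E_e(w)+\chi_e(w)\,h(x,y).\tag{10}$$
This function is $L_0$-smooth for an absolute constant $L_0$. Since $h\le0$ and $\chi_e$ vanishes at the minimizer of $E_e$, we have $P(x)=\frac12\|x\|^2-E^\star$. The three quantities in Assumption 3 are at most $C$.

We verify the PL condition. Because $h\le0$, the gradient
$$\nabla_wJ=-\big(1-h\,\phi'_{-1/2,-1/4}(E_e)\big)\nabla E_e$$
has norm at least $\|\nabla E_e\|$. Also $\|y\|\le\|\nabla_yJ\|+C\chi_e$. By parts (1) and (2) of Lemma 6,
$$P-J=\tfrac12\|y\|^2+(E_e-E^\star)+\chi_e|h|\le\|\nabla_yJ\|^2+C(E_e-E^\star)\le C\gamma^{-2}\|\nabla_{(y,w)}J\|^2.$$
Thus $J$ satisfies Assumption 2 with constant $c_1\gamma^2$, for an absolute constant $c_1$.

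Let $J_0=W(x,y)-E_0(w)$, which does not depend on $e$. The oracle answers according to $J_0$ at typical points and according to $J$ elsewhere. By Lemma 6(3), its value error is at most $32\theta\gamma^2$. As a gradient oracle its error is at most $16\gamma$ and lies entirely in the $w$ block.

Run the algorithm against $J_0$. With probability at least $0.8$, all $N+1$ points are typical and satisfy $\|\nabla W\|\ge c_0$. On this event the run coincides with the run against the true oracle, and the output satisfies
$$\|\nabla J\|\ge\|\nabla_{(x,y)}J\|=\|\nabla W\|\ge c_0.$$

**Primal stationarity.** Now let $y$ be a scalar. Draw a uniform sign, put $k_\pm(y)=1\pm\frac12\sin(\gamma y)$, and define
$$J_\pm(x,y,w)=x_1y-\frac{\gamma^2}2y^2-E_e(w)+\big(1-\chi_e(w)\big)k_\pm(y).$$
This function is $L_0$-smooth, after enlarging $L_0$ if needed. Its value function is
$$P_\pm(x)=\max_y\Big\{x_1y-\frac{\gamma^2}2y^2+k_\pm(y)\Big\}-E^\star.$$
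We have $P_\pm\ge1-E^\star$ and $P_\pm(0)\le\frac32-E^\star$, so the quantities in Assumption 3 are again at most $C$.

Since $k_\pm\ge0$, we again have $\|\nabla_wJ_\pm\|\ge\|\nabla E_e\|$. For fixed $(x,w)$, the function $J_\pm$ is $\gamma^2/2$-strongly concave in $y$. Maximizing first over $y$ gives
$$P_\pm-J_\pm\le\gamma^{-2}|\partial_yJ_\pm|^2+(E_e-E^\star)+\tfrac32\chi_e\le C\gamma^{-2}\|\nabla_{(y,w)}J_\pm\|^2.$$
So Assumption 2 holds with constant $c_1\gamma^2$, after decreasing $c_1$ if needed.

The derivative $\partial_{x_1}P_\pm$ equals the maximizer $y^o$, which solves $x_1=\gamma^2y^o\mp\frac\gamma2\cos(\gamma y^o)$. Therefore $\|\nabla P_\pm(x)\|\le1/(4\gamma)$ forces
$$\mp x_1\ge\frac\gamma2\cos\frac14-\frac\gamma4>0.$$
A successful output thus reveals the sign.

Define the oracle as before, now with $J_0=x_1y-\frac{\gamma^2}2y^2-E_0(w)$. It has the same error bounds. The function $J_0$ depends on neither $e$ nor the sign, so the success probability is at most $0.5+0.1<2/3$.

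**Rescaling.** Choose $\gamma^2=L_0/(c_1\kappa)$, which is at most $1/16$ for $\kappa\ge C$. For $\lambda>0$, replace $J$ by
$$z\mapsto\frac{L_0\lambda^2}L\,J\Big(\frac{Lz}{L_0\lambda}\Big),$$
and rescale the oracle in the same way. The new function is $L$-smooth and $(L/\kappa)$-PL. Gradients are multiplied by $\lambda$ and values by $L_0\lambda^2/L$.

For game stationarity take $\lambda=2\varepsilon/c_0$. The value error is then at most $C\theta\varepsilon^2/(\kappa L)$, and the gradient error is at most $C\varepsilon/\sqrt\kappa$. For primal stationarity take $\lambda=4\gamma\varepsilon$. The errors are then at most $C\theta\varepsilon^2/(\kappa^2L)$ and $C\varepsilon/\kappa$. In both cases Assumption 3 holds because $\varepsilon^2\le cL\Delta$.

The success probability is below $2/3$ on average over the random instance, and hence on some fixed instance. This proves Theorem 2. Taking $N=\lfloor e^{c\min\{d_1,d_2\}}\rfloor$ proves Theorem 4(b). ∎

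## Appendix D. Proof of Theorem 3 and the Corollaries

### A. Proof of Theorem 3

**(a)** Let $\tau=\varepsilon^2/(576L)$. Apply the fit (3) with $\mu^2=\tau/L$, taking the directions from a finite $1/2$-net of the sphere. Each $\hat D_j$ is within $\tau/\mu+L\mu/2$ of $\langle\nabla J(z),u_j\rangle$. Also $\max_j|\langle v,u_j\rangle|\ge\|v\|/2$ for every $v$. Hence
$$\|g-\nabla J(z)\|\le6\sqrt{L\tau}=\varepsilon/4.$$
Enumerate the rational points until $\|g\|\le\varepsilon/2$. Lemma 3 with $\beta=0$ shows that $\inf\|\nabla J\|=0$, so the search stops. Its output is $\varepsilon$-game stationary.

For the converse, consider $J_\pm=\frac12\|x\|^2-\frac12\|y\|^2\pm\frac12\sin x_1$. Both functions are within $1/2$ of the same quadratic, so they share an oracle. If both had gradient norm at most $1/4$ at one point, then $|x_1|\le1/4$ and $|\cos x_1|\le1/2$, which is impossible. So the success probability is at most $1/2$ on one of them. Rescaling as above, with $L_0=3/2$ and $\lambda=4\varepsilon$, gives $\tau_{\rm G}(\infty)\le C\varepsilon^2/L$.

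**(b)** Let $\mu=\varepsilon/(2L)$. The smoothed cost $J^\mu$ is $L$-smooth and $\nu$-strongly concave in $y$. It satisfies $|J^\mu-J|\le L\mu^2/2$ and $\|\nabla J^\mu-\nabla J\|\le\varepsilon/2$, so Assumption 3 holds for it with $C\Delta$. By Lemma 3, it suffices to estimate $\nabla J^\mu$ to accuracy $c\varepsilon/\sqrt\kappa$ at each of $T=\lceil C\kappa L\Delta/\varepsilon^2\rceil$ points.

Let $g_0$ be the coordinate-wise central difference with radius $\mu$. Since $\tau\le L\mu^2$, we have $\|g_0-\nabla J(z)\|\le2\sqrt d\,L\mu$. With $b$ fresh uniform directions, put
$$g=g_0+\frac1b\sum_{j=1}^bd\,\big(\hat D_j-\langle g_0,u_j\rangle\big)u_j.$$
For unit $v$ we have $\mathbb E|\langle v,u\rangle|\le d^{-1/2}$. Lemma 1(4) therefore gives
$$\|\mathbb Eg-\nabla J^\mu(z)\|\le\sqrt d\,\tau/\mu\le c\varepsilon/\sqrt\kappa.$$
Each summand has norm at most $2d^{3/2}\varepsilon$. For $b=\lceil Cd^3\kappa T\rceil$, Chebyshev's inequality gives $\|g-\mathbb Eg\|\le c\varepsilon/\sqrt\kappa$ except with probability $1/(3T)$. A union bound completes the proof. ∎

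### B. Corollaries of Theorems 1 and 2

**Proof of Corollary 1.** Since $d_2\ge d/2$, Theorem 2 gives the upper bounds. For the lower bounds, let $s=1$ in the game case and $s=2$ in the primal case. Take
$$T=\lceil C\kappa^sL\Delta/\varepsilon^2\rceil,\qquad\ell=\tfrac18\log N\in[1,d].$$
For $N\ge N_0$ we have $2bT\le CN^{1/4}dT^2\le N$ and $\Lambda\le9\ell$. By Theorem 1, ZOFA then succeeds at the error level
$$\tau=c\,\frac{\varepsilon^2}{\kappa^sL}\sqrt{\frac{\log N}d}.\qquad\blacksquare$$

**Proof of Corollary 2.** For the upper bounds, give every agent the loss $Q_k\equiv J$ and the same oracle. A single machine can simulate the whole network, so Theorem 2 applies.

For the lower bounds, use the values of $T$, $\ell$ and $\tau$ from the previous proof. All agents hold the same iterate and draw the same directions. For each direction, each agent averages $B$ central differences, using one fresh sample per difference. The agents then average these numbers exactly along a spanning tree and perform the same update.

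The sampling error of one exact difference equals
$$\frac12\int_{-1}^1\big\langle\nabla Q_k(z+t\mu u;\xi)-\nabla J_k(z+t\mu u),\,u\big\rangle\,dt.$$
It has mean zero and variance at most $\sigma^2$. Take $B=1+\lfloor6bT\sigma^2\mu^2/(K\tau^2)\rfloor$. By Chebyshev's inequality, with probability at least $5/6$ all $bT$ averaged sampling errors are at most $\tau/\mu$. The evaluation errors add at most $\tau/\mu$, so Lemmas 2 and 3 apply, and the success probability is at least $2/3$.

The total number of evaluations is
$$2bTKB\le2bTK+\frac{12(bT)^2\sigma^2\sqrt d}{L\tau}.$$
Since $b\le CN^{1/4}(d+\log T)$ and $1/(L\tau)\le C\kappa^2\sqrt d/\varepsilon^2$, this is at most $\sqrt N$ times a polynomial in the stated parameters. It is at most $N$ once $N$ exceeds the square of that polynomial. ∎
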